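# Symmetrized two-level Toeplitz sequences with complex polynomial generating functions almost never have a spectral distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $f$ has real Fourier coefficients, the symmetrized $k$-level Toeplitz sequence $\{Y_{\mathbf n}T_{\mathbf n}[f]\}_{\mathbf n}$ is known to have the spectral distribution $\pm|f|$. We prove that this theorem has no extension to complex coefficients, whatever symbol is proposed. For every degree $(r_1,r_2)$ with $r_1,r_2\ge1$, and for almost every complex trigonometric polynomial of that degree, the sequence has no spectral distribution as $\min(n_1,n_2)\to\infty$. In fact, the two iterated limits of the distribution of the squared eigenvalues exist, are explicit, and differ. For every $k\ge2$ and all polynomials outside a proper real algebraic set, we also show that the natural candidate $\pm\sqrt{f(\boldsymbol\theta)f(-\boldsymbol\theta)}$ fails along every sequence of sizes tending to infinity. Finally, we construct a polynomial with four terms for which the limits depend explicitly on $n_1/n_2$ and no limit exists along $n_1=n_2$.

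## 1. Introduction

The asymptotic distribution of the eigenvalues is a basic tool for predicting how Krylov methods behave on large structured systems. For a real nonsymmetric Toeplitz matrix $T_n[f]$, Pestana and Wathen [10] proposed multiplying by the anti-identity $Y_n$, which produces a symmetric matrix. The eigenvalues of $\{Y_nT_n[f]\}_n$ are distributed as $\pm|f|$ [4, 8], and finer information is given in [1]. Ferrari, Furci, and Serra-Capizzano [5] and Mazza and Pestana [9] established the multilevel version. The theorem in [5] covers every $f\in L^1([-\pi,\pi]^k)$ with real Fourier coefficients and places no restriction on the relative growth of $n_1,\dots,n_k$.

Our aim is to determine whether the reality of the coefficients can be removed. The matrix $Y_{\mathbf n}T_{\mathbf n}[f]$ remains symmetric when the coefficients are complex, and its singular value distribution is still $|f|$. There is also an evident candidate for its spectral symbol, namely $\pm\sqrt{f(\boldsymbol\theta)f(-\boldsymbol\theta)}$. We obtain three negative results for trigonometric polynomials, the first two in every fixed degree $\mathbf r\ge(1,\dots,1)$.

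* For $k=2$ and almost every $f$, no spectral distribution exists (Theorem 3.7). This already applies to $3\times3$ stencils. The proof compares sizes with $n_1\gg n_2$ and $n_2\gg n_1$.
* For $k\ge2$ and $f$ outside a proper real algebraic set, the candidate symbol fails along every sequence $\mathbf n\to\infty$, cubes included (Theorem 4.1).
* For an explicit bivariate $f$, we find all limit distributions of the squared eigenvalues. They form a segment, and two different ones occur along squares (Theorem 5.1).

The closest earlier work concerns matrices without the factor $Y_{\mathbf n}$. In one level, scalar banded Toeplitz sequences always have a spectral distribution, by results of Schmidt and Spitzer [11] and Hirschman [7]. The block case requires a nondegeneracy hypothesis [13, 3]. In several levels, physicists know the dependence of the spectrum on the domain as the geometry-dependent skin effect [16], and have related it to winding numbers and modes localized at edges [17]. Xiong, Xing, and Hu [14, (21)–(22)] wrote down two potentials for the two orders of limits, and reported nonconvergence in examples. Related strip calculations appear in [12, 15].

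The idea of comparing iterated limits, and the form of those limits, are thus due to these authors. To our knowledge, their derivations presuppose that a leading boundary coefficient does not vanish, and the discrepancy is exhibited on particular models. We prove the nonvanishing by monodromy, and we separate the two limits for almost every polynomial by a local computation. The proof also covers complex symmetric two-level Toeplitz matrices (Proposition 4.3).

Section 2 fixes the notation and recalls the results we use. Section 3 proves the main theorem. Section 4 treats any number of levels, Section 5 contains the example, and Section 6 lists open problems.

## 2. Preliminaries on Toeplitz matrices

Let $\mathbb T$ be the unit circle and $\iota^2=-1$. We identify trigonometric and Laurent polynomials through $z_j=\mathrm e^{\iota\theta_j}$. For $\mathbf r=(r_1,\dots,r_k)$, always with all $r_j\ge1$, let $\mathcal P_{\mathbf r}$ be the space of
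$$f(\mathbf z)=\sum_{\mathbf j=-\mathbf r}^{\mathbf r}\hat f_{\mathbf j}\,\mathbf z^{\mathbf j},\qquad \hat f_{\mathbf j}\in\mathbb C .$$
"Almost every" refers to Lebesgue measure. The matrix $T_{\mathbf n}[f]=[\hat f_{\mathbf i-\mathbf j}]_{\mathbf i,\mathbf j=\mathbf 1}^{\mathbf n}$ has size $N=n_1\cdots n_k$, and $Y_{\mathbf n}$ is the anti-identity of that size. As in [5], $\mathbf n\to\infty$ means $\min_jn_j\to\infty$.

For a square matrix $X$, let $\nu[X]$ be the probability measure giving equal mass to its eigenvalues, counted with multiplicity. Limits of measures are weak limits. A norm-bounded sequence $\{X_{\mathbf n}\}_{\mathbf n}$ *has a spectral distribution* if $\nu[X_{\mathbf n}]$ converges as $\mathbf n\to\infty$. In the terminology of [5], this says that $\{X_{\mathbf n}\}_{\mathbf n}\sim_\lambda\eta$ for some functional $\eta$.

Put $\tilde f(\mathbf z)=f(z_1^{-1},\dots,z_k^{-1})$ and $g=\tilde ff$, so that $\tilde g=g$. Since $Y_{\mathbf n}T_{\mathbf n}[f]Y_{\mathbf n}=T_{\mathbf n}[f]^T=T_{\mathbf n}[\tilde f]$, we have
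$$A_{\mathbf n}:=(Y_{\mathbf n}T_{\mathbf n}[f])^2=T_{\mathbf n}[\tilde f]\,T_{\mathbf n}[f].$$
We write $\nu_{\mathbf n}=\nu[A_{\mathbf n}]$, and $\nu_g$ for the image under $g$ of normalized Lebesgue measure on $\mathbb T^k$.

If $\{Y_{\mathbf n}T_{\mathbf n}[f]\}_{\mathbf n}$ has a spectral distribution, then $\nu_{\mathbf n}$ converges. If that distribution is $\pm\sqrt g$, the limit is $\nu_g$. It therefore suffices to prove our negative results for $\nu_{\mathbf n}$. For real coefficients, $g=|f|^2$ on $\mathbb T^k$, and $\nu_{\mathbf n}\to\nu_g$ by [5].

For a compactly supported probability measure $\nu$, let $U_\nu(\mu)=\int\log|\mu-\xi|\,d\nu(\xi)$. Then $\nu=\frac1{2\pi}\Delta U_\nu$. The next lemma is standard.

**Lemma 2.1.** *Let $\nu_j,\nu$ be probability measures supported in a common compact set. If $\nu_j\to\nu$, then $U_{\nu_j}\to U_\nu$ almost everywhere along a subsequence. If $U_{\nu_j}\to U_\nu$ almost everywhere, then $\nu_j\to\nu$.*

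*Proof.* The map $\xi\mapsto\log|\cdot-\xi|$ is continuous into $L^1_{\rm loc}$. Hence weak convergence implies $L^1_{\rm loc}$ convergence of the potentials, which gives the first claim. The second follows by applying the first to the weak limit points of $\nu_j$. ∎

The following results are due to Widom, Schmidt and Spitzer, and Hirschman; see [2, Chapters 2 and 11].

**Theorem 2.2.** *Let $c(w)=\sum_{j=-p}^qc_jw^j$, where $p,q\ge1$ and $c_{-p}c_q\ne0$. Let $w_1,\dots,w_{p+q}$ be the zeros of $c-\mu$, ordered by nondecreasing modulus.*

1. *If the zeros are simple, there are nonzero numbers $C_S$, independent of $m$, such that*
$$\det T_m[c-\mu]=\sum_{|S|=q}C_S\Big((-1)^qc_q\prod_{i\in S}w_i\Big)^m .$$
2. *The set $\Lambda(c)=\{\mu:|w_p|=|w_{p+1}|\}$ is compact and has zero area. The measures $\nu[T_m[c]]$ converge to a measure $\kappa_c$ supported on $\Lambda(c)$, whose potential equals almost everywhere*
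$$V_c(\mu)=\log|c_qw_{p+1}\cdots w_{p+q}|.$$

We shall compare $V_c$ with Jensen's formula,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|c(\mathrm e^{\iota\theta})-\mu|\,d\theta=\log\Big|c_q\prod_{|w_i|>1}w_i\Big|. \tag{2.1}$$
We also use that the singular values of $\{T_{\mathbf n}[h]\}_{\mathbf n}$ are distributed as $|h|$ for $h\in L^1$, and that perturbations of rank $o(N)$ preserve singular value distributions [6].

## 3. Main results

We first compute the iterated limits of $\nu_{\mathbf n}$ for $k=2$, and then show that they differ. Both stages of the computation use one general tool. It combines a determinant expansion of Widom's type [13] with a criterion for the nonvanishing of the leading coefficient.

Let $a(z),b(z)$ be $m\times m$ matrix Laurent polynomials of degrees at most $s_a,s_b$, with coefficients depending polynomially on a complex vector $t$. Put $s=s_a+s_b\ge1$, $d=sm$, and
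$$c(z)=a(z)b(z)-\mu I=\sum_{|p|\le s}c_pz^p .$$
Let $\Omega$ be the set of $\omega=(t,\mu)$ for which $c_s$ and $c_{-s}$ are invertible and the $2d$ zeros of $\det c$ are distinct. If nonempty, $\Omega$ is the complement of the zero set of a polynomial, so it is connected and has full measure.

The pairs $(\omega,S)$, where $S$ is a set of $d$ zeros, form a finite covering $\widetilde\Omega$ of $\Omega$. We call $S$ *dominant* if each of its elements has larger modulus than each of the remaining zeros.

**Lemma 3.1.** *Suppose that $\Omega\neq\emptyset$ and that all pairs $(\omega,S)$ with $S$ dominant lie in one connected component of $\widetilde\Omega$. Then, for almost every $\omega$ that has a dominant set $S$,*
$$\lim_{n\to\infty}\frac1n\log|\det(T_n[a]T_n[b]-\mu I)|=\log|W_S|,\qquad W_S=\det c_s\prod_{z\in S}z .$$

*Proof.* Let $X_n=T_n[a]T_n[b]-\mu I$ with $n>2s$, and write $y=X_nx$ in blocks of length $m$. For $s<i\le n-s$ we have $y_i=\sum_pc_px_{i-p}$. The first $s$ blocks of $y$ equal $B_0(x_1,\dots,x_{2s})$, and the last $s$ equal $B_1(x_{n-2s+1},\dots,x_n)$. Here $B_0,B_1$ are $d\times2d$ matrices, polynomial in $\omega$ and independent of $n$.

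The change of variables
$$x\mapsto(y_{s+1},\dots,y_{n-s},x_{n-2s+1},\dots,x_n)$$
is block triangular, with determinant $(\det c_s)^{n-2s}$. For $s<i\le n-s$, the equation $y_i=0$ reads
$$(x_{i-s},\dots,x_{i+s-1})=M(x_{i-s+1},\dots,x_{i+s}),$$
where $M$ is a block companion matrix. Taking $x_j=z^{-j}v$ with $c(z)v=0$ shows that the eigenvalues of $M$ are the zeros of $\det c$. Diagonalizing $M$ and expanding along the first $d$ rows, we obtain
$$\pm\det X_n=(\det c_s)^{n-2s}\det\begin{bmatrix}B_0M^{n-2s}\\B_1\end{bmatrix}=\sum_{|S|=d}C_SW_S^{\,n-2s},\qquad C_S=\det\begin{bmatrix}B_0\Pi_S\\B_1\end{bmatrix}. \tag{3.1}$$
Here $\Pi_S$ is the spectral projector of $M$ associated with $S$. In particular, $C_S$ is a holomorphic function on $\widetilde\Omega$.

Fix $t$ such that $(t,\mu)\in\Omega$ for all but finitely many $\mu$, and let $K=\max_{\mathbb T}\|a\|\max_{\mathbb T}\|b\|$. For large $|\mu|$, the function $\det c$ has no zero in $\frac12\le|z|\le2$ and has winding number zero on $\mathbb T$. The zeros in $|z|>2$ therefore form a dominant set $S_0$. By (2.1), $|W_{S_0}|\le(|\mu|+K)^m$. Hence, for large $|\mu|$ and $S\ne S_0$,
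$$|W_S|\le|W_{S_0}|/4<(|\mu|-K)^m .$$
On the other hand, $|\det X_n|\ge(|\mu|-K)^{mn}$. By (3.1), this forces $C_{S_0}\neq0$.

Thus $C_S$ is not identically zero on the component in the statement. Its zero set in that component projects to a null subset of $\Omega$. Outside this subset, the dominant term of (3.1) has a nonzero coefficient. ∎

For the rest of this section $k=2$, and the variables are $z,w$. Letting $n_1\to\infty$ turns out to have the same effect as imposing periodic boundary conditions in the first variable.

**Proposition 3.2.** *For almost every $f\in\mathcal P_{\mathbf r}$ and every $m\ge1$,*
$$\lim_{n\to\infty}\nu_{(n,m)}=\frac1{2\pi}\int_{-\pi}^{\pi}\nu\Big[T_m[\tilde f(\mathrm e^{\iota\theta},\cdot)]\,T_m[f(\mathrm e^{\iota\theta},\cdot)]\Big]\,d\theta .$$

*Proof.* It suffices to treat a fixed $m$. We use Lemma 3.1 with $t=f$, $s=2r_1$, and
$$b(z)=T_m[f(z,\cdot)],\qquad a(z)=T_m[\tilde f(z,\cdot)]=b(1/z)^T .$$
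Since $c(1/z)=c(z)^T$, a zero of $\det c$ at $\pm1$ would be multiple. On $\Omega$ the zeros therefore form $d$ pairs $\{z,1/z\}$. Call $S$ *transversal* if it contains one element of each pair. Dominant sets are transversal, and continuation along paths in $\Omega$ preserves transversality. It is thus enough to connect all transversal sets over a single point of $\Omega$.

Take $f_0=(z+2+z^{-1})^{r_1}(w+3+w^{-1})$. With $x=z+2+z^{-1}$,
$$\det c(z)=\prod_{j=1}^m(\sigma_jx^s-\mu),\qquad \sigma_j=\Big(3+2\cos\frac{j\pi}{m+1}\Big)^2 .$$
The $\sigma_j$ are distinct and positive, so for $\mu\ne0$ the $d$ roots $x$ are distinct and nonzero. The two-valued map $x\mapsto z$ is branched exactly at $0$ and $4$. Hence $(f_0,\mu)\in\Omega$ unless $\mu\in E=\{0,4^s\sigma_1,\dots,4^s\sigma_m\}$.

Fix $\mu\notin E$ and a root $x_*$ of the $j$th factor. Let $x$ travel from $x_*$ to a point near $4$, go once around a small circle centred at $4$, and return along the same path. Choose the path so that $\sigma_jx^s$ avoids $E$. Then $(f_0,\sigma_jx^s)$ describes a loop in $\Omega$. Near $\mu=4^s\sigma_j$, all $d$ roots are holomorphic in $\mu$, and only the chosen one is close to a branch point. The loop therefore exchanges the two zeros lying over $x_*$ and fixes the others. These exchanges connect all transversal sets, so Lemma 3.1 applies.

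For fixed $f$, the values of $\mu$ for which $\det c$ vanishes somewhere on $\mathbb T$ form a semialgebraic set of dimension at most one. For the other values, the zeros outside $\mathbb T$ form a dominant set. Lemma 3.1, formula (2.1), and Fubini's theorem give, for almost every $f$,
$$U_{\nu_{(n,m)}}(\mu)\longrightarrow\frac1{2\pi m}\int_{-\pi}^\pi\log|\det c(\mathrm e^{\iota\theta})|\,d\theta\qquad\text{for almost every }\mu .$$
The right-hand side is the potential of the claimed limit, and Lemma 2.1 concludes the proof. ∎

After the first variable is frozen, the two factors are no longer transposes of each other. This changes the nature of the second limit.

**Proposition 3.3.** *Let $r\ge1$. For almost every pair $(a,b)$ of scalar univariate Laurent polynomials of degree at most $r$, we have $\nu[T_n[a]T_n[b]]\to\kappa_{ab}$.*

*Proof.* We use Lemma 3.1 with $m=1$, $t=(a,b)$, and $s=2r$, and show that $\widetilde\Omega$ is connected.

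The polynomial $h_\tau(w)=w^s+w^{-s}+\tau w$ can be written as $ab$ by dividing its zeros into two equal groups. For all but finitely many $\tau$, its critical points $w_i(\tau)$ are simple. The critical values satisfy $\frac{d}{d\tau}h_\tau(w_i(\tau))=w_i(\tau)$, so they are pairwise distinct for a suitable $\tau$.

For such a $\tau$, the monodromy group of the equation $h_\tau(w)=\mu$ is generated by transpositions. It is transitive because the plane with finitely many points removed is connected. Hence it is the full symmetric group, and $\widetilde\Omega$ is connected.

A dominant set exists whenever $\mu\notin\Lambda(ab)$, and then $\log|W_S|=V_{ab}(\mu)$. The claim follows from Lemma 3.1, Fubini's theorem, Theorem 2.2, and Lemma 2.1. ∎

**Theorem 3.4.** *Let $k=2$. For almost every $f\in\mathcal P_{\mathbf r}$, the following iterated limits exist:*
$$\nu^{(1)}:=\lim_{n_2\to\infty}\lim_{n_1\to\infty}\nu_{\mathbf n}=\frac1{2\pi}\int_{-\pi}^\pi\kappa_{g(\mathrm e^{\iota\theta},\,\cdot)}\,d\theta,$$
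$$\nu^{(2)}:=\lim_{n_1\to\infty}\lim_{n_2\to\infty}\nu_{\mathbf n}=\frac1{2\pi}\int_{-\pi}^\pi\kappa_{g(\cdot,\,\mathrm e^{\iota\theta})}\,d\theta .$$

*Proof.* For $z\in\mathbb T\setminus\{\pm1\}$, the linear map $f\mapsto(\tilde f(z,\cdot),f(z,\cdot))$ is onto the pairs of Laurent polynomials of degree at most $r_2$. Indeed, values at the distinct points $z$ and $1/z$ can be prescribed independently. Preimages of null sets are therefore null.

By Fubini's theorem, for almost every $f$ the conclusion of Proposition 3.3 holds for almost every $z\in\mathbb T$. We may then let $m\to\infty$ in Proposition 3.2, by dominated convergence. Exchanging the variables gives the second formula. ∎

We distinguish these measures by magnifying them at the point $\mu_0=g(1,1)=f(1,1)^2$. Put $g_\theta=g(\mathrm e^{\iota\theta},\cdot)$ for $\theta\in[-\pi,\pi]$, and let $s=2r_2$. Since $\tilde g=g$, we can write
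$$g(\mathrm e^{\iota\theta},\mathrm e^{\iota\phi})=\mu_0+\alpha\theta^2+2\beta\theta\phi+\gamma\phi^2+O(|\theta|^4+|\phi|^4),\qquad \delta:=\alpha\gamma-\beta^2 .$$

**Lemma 3.5.** *Almost every $f\in\mathcal P_{\mathbf r}$ has the following properties.*

* (G1) *For every $\theta$, the coefficients of $w^{s}$ and $w^{-s}$ in $g_\theta$ are nonzero.*
* (G2) *For every $\theta\ne0$, the zeros of $g_\theta-\mu_0$ are simple.*
* (G3) *$g_0(w)\ne\mu_0$ for $w\in\mathbb T\setminus\{1\}$.*
* (G4) *$\mu_0\notin\Lambda(g_\theta)$ for almost every $\theta$.*
* (G5) *$\alpha\gamma\ne0$, and none of $\delta/\alpha^2$, $\delta/\gamma^2$, $\alpha/\gamma$, $\delta/(\alpha\gamma)$ is real.*

*Proof.* Let $P(f,z)$ be a complex polynomial in the coefficients of $f$ and in $z^{\pm1}$, and let $\Gamma$ be $\mathbb T$ or $\mathbb T\setminus\{1\}$. Suppose that $P(\cdot,z)\not\equiv0$ for every $z\in\Gamma$. The semialgebraic set $\{(f,z)\in\mathcal P_{\mathbf r}\times\Gamma:P=0\}$ has fibres of real codimension at least two over $\Gamma$. Its dimension is thus at most $\dim_{\mathbb R}\mathcal P_{\mathbf r}-1$. Consequently, for almost every $f$, $P(f,\cdot)$ has no zero on $\Gamma$.

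This gives (G1), since each coefficient in question is a product of two nonzero linear forms in $f$. It gives (G3) as well, since (G3) holds for $f=w+3+w^{-1}$.

Next fix $\theta\ne0$ and an $f$ satisfying (G1). Adding $\tau(z+z^{-1}-2\cos\theta)$ to $f$ leaves $g_\theta$ unchanged, while $\mu_0$ becomes a nonconstant polynomial in $\tau$. For almost every $\tau\in\mathbb C$, therefore, $\mu_0$ is neither a critical value of $g_\theta$ nor a point of $\Lambda(g_\theta)$. The first fact lets us apply the dimension count to the discriminant of $w^s(g_\theta-\mu_0)$, which gives (G2). The second gives (G4), by Fubini's theorem applied first along these lines and then in $(f,\theta)$.

Finally, every triple $(\alpha,\beta,\gamma)\in\mathbb C^3$ occurs, as one sees from
$$f=1+\alpha(1-\cos\theta)+\beta\sin\theta\sin\phi+\gamma(1-\cos\phi).$$
So (G5) fails only inside a proper real algebraic subset. ∎

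**Lemma 3.6.** *Assume (G1)–(G5), and let $\nu^{(1)}=\frac1{2\pi}\int\kappa_{g_\theta}\,d\theta$. For every $F\in C_c(\mathbb C)$,*
$$\lim_{\epsilon\downarrow0}\frac1\epsilon\int F\Big(\frac{\mu-\mu_0}\epsilon\Big)\,d\nu^{(1)}(\mu)=\frac1{4\pi^2}\int_{\mathbb R^2}F\Big(\frac\delta\gamma x^2+\gamma y^2\Big)\,dx\,dy. \tag{3.2}$$

*Proof.* We begin with small $\theta$. The function $g_0-\mu_0$ is invariant under $w\mapsto1/w$ and has a zero of order exactly two at $w=1$. By (G1) and (G3), it has $s-1$ zeros inside $\mathbb T$ and $s-1$ outside.

For $(\theta,\mu)$ near $(0,\mu_0)$, the two zeros of $g_\theta-\mu$ of middle modulus are thus $\mathrm e^{\iota\phi_\pm}$, with $\phi_\pm$ small complex numbers. By the Weierstrass preparation theorem, $\phi_++\phi_-$ and
$$Z(\theta,\mu)=(\phi_+-\phi_-)^2/4$$
are holomorphic. The product of the $s-1$ outer zeros is holomorphic and nonzero. Moreover,
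$$\max_\pm\log|\mathrm e^{\iota\phi_\pm}|=-\tfrac12\operatorname{Im}(\phi_++\phi_-)+|\operatorname{Im}\sqrt Z| .$$
It follows that $V_{g_\theta}-|\operatorname{Im}\sqrt{Z(\theta,\cdot)}|$ is harmonic on a fixed disc about $\mu_0$.

Set $\theta=\sqrt\epsilon\,x$ and $\mu=\mu_0+\epsilon\zeta$. By Hurwitz's theorem, $\phi_\pm/\sqrt\epsilon$ tend to the roots $u$ of $\alpha x^2+2\beta xu+\gamma u^2=\zeta$. Hence $Z/\epsilon\to(\gamma\zeta-\delta x^2)/\gamma^2$, which determines the first Taylor coefficients of $Z$:
$$Z=\frac{\mu-\mu_0}\gamma-\frac{\delta}{\gamma^2}\theta^2+O\big(|\theta|^3+|\theta||\mu-\mu_0|+|\mu-\mu_0|^2\big).$$
So there are a small disc $D$ about $\mu_0$ and a number $\theta_0>0$ such that $Z(\theta,\cdot)$ is conformal on $D$ for $|\theta|\le\theta_0$. Its inverse satisfies
$$\Phi(\theta,t)=\mu_0+\frac\delta\gamma\theta^2+\gamma t+o(\theta^2+|t|).$$

The continuous function $|\operatorname{Im}\sqrt t|$ is harmonic off $[0,\infty)$, and its normal derivative jumps by $t^{-1/2}$ across that ray. Thus $\frac1{2\pi}\Delta|\operatorname{Im}\sqrt t|$ is the image of $dy/2\pi$ on $\mathbb R$ under $y\mapsto y^2$. By conformal invariance, the restriction of $\kappa_{g_\theta}$ to $D$ is the image of $dy/2\pi$ under
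$$y\mapsto\Phi(\theta,y^2),\qquad y\in\mathbb R,\quad y^2\in Z(\theta,D).$$
The pairs $(\theta,y)$ occurring here form a small neighbourhood of the origin. Since $\delta/\gamma^2\notin\mathbb R$, after shrinking $D$ and $\theta_0$ we have $|\Phi(\theta,y^2)-\mu_0|\ge c_0(\theta^2+y^2)$ on this neighbourhood, with $c_0>0$. Rescale $\theta$ and $y$ by $\sqrt\epsilon$. By dominated convergence, the range $|\theta|\le\theta_0$ contributes exactly the right-hand side of (3.2).

It remains to treat the compact range $\theta_0\le|\theta|\le\pi$. By (G1) and (G2), on a fixed disc about $\mu_0$ the zeros of $g_\theta-\mu$ are nonzero holomorphic functions of $\mu$, with uniformly bounded logarithmic derivatives. Up to a constant, $V_{g_\theta}$ is the largest sum of $s$ of their log-moduli. It is therefore Lipschitz on that disc, uniformly in $\theta$. Testing $\Delta V_{g_\theta}$ against a smooth cutoff at scale $\epsilon$ gives
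$$\epsilon^{-1}\kappa_{g_\theta}\{|\mu-\mu_0|\le\epsilon\}\le C,$$
with $C$ independent of $\theta$ and of small $\epsilon$. By (G4), for almost every $\theta$ the left-hand side vanishes once $\epsilon$ is small enough. By dominated convergence, this range contributes nothing. ∎

We can now prove the main theorem.

**Theorem 3.7.** *Let $k=2$ and $r_1,r_2\ge1$. For almost every $f\in\mathcal P_{\mathbf r}$, the iterated limits $\nu^{(1)}$ and $\nu^{(2)}$ are different. Consequently, for almost every $f\in\mathcal P_{\mathbf r}$, the sequence $\{Y_{\mathbf n}T_{\mathbf n}[f]\}_{\mathbf n}$ has no spectral distribution.*

*Proof.* Take $f$ satisfying Theorem 3.4 and, for both orders of the variables, Lemma 3.5. By Lemma 3.6, the magnifications of $\nu^{(1)}$ at $\mu_0$ tend to a measure whose support is the closed sector generated by $\gamma$ and $\delta/\gamma$. For $\nu^{(2)}$, the sector is generated by $\alpha$ and $\delta/\alpha$.

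By (G5), both sectors have opening strictly between $0$ and $\pi$. If they coincided, $\gamma$ would be a positive multiple of $\alpha$ or of $\delta/\alpha$, and (G5) excludes both cases. Hence $\nu^{(1)}\neq\nu^{(2)}$. If $\nu_{\mathbf n}$ converged as $\mathbf n\to\infty$, both iterated limits would equal its limit. ∎

In particular, the distribution found in [5] for any bivariate polynomial with real coefficients can be destroyed by an arbitrarily small complex perturbation within $\mathcal P_{\mathbf r}$.

## 4. Further results and remarks

Theorem 3.7 leaves open the possibility that $\pm\sqrt g$ is correct for well-chosen sizes, such as cubes. We now exclude this in any number of levels. We say that $f$ satisfies condition (W) if, for every $j$, the variables other than $z_j$ can be fixed on $\mathbb T$ so that the closed curve $\mathbb T\ni z_j\mapsto g(\mathbf z)$ has nonzero winding number about some point.

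**Theorem 4.1.** *Let $k\ge2$. Condition (W) holds outside a proper real algebraic subset of $\mathcal P_{\mathbf r}$. If $f$ satisfies (W), there is no sequence $\mathbf n\to\infty$ along which $\nu_{\mathbf n}\to\nu_g$. In particular, along no such sequence is $Y_{\mathbf n}T_{\mathbf n}[f]$ distributed as $\pm\sqrt g$.*

*Proof.* The integral over $\mathbb C$ of the winding number of the curve $\sum_pc_pz^p$ is $\pi\sum_pp|c_p|^2$. For the curve $g(\cdot,\iota,\dots,\iota)$, this is a real polynomial in the coefficients of $f$. It is not identically zero, because $f=1+(1+\sin\theta_2)z_1$ gives the curve $1+2z_1$. Treating each variable in this way proves the first claim.

Now assume (W) and consider a sequence $\mathbf n\to\infty$. After passing to a subsequence and renaming the variables, we have $n:=n_1=\min_jn_j$. Write $\mathbf z=(z,\mathbf w)$, with $\mathbf w=(w_2,\dots,w_k)$, and put $r=r_1$.

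There are $\mathbf w^0\in\mathbb T^{k-1}$ and an open disc $O$ such that $g(\cdot,\mathbf w^0)$ has nonzero winding number about the points of $O$. Replacing $\mathbf w^0$ by its conjugate reverses the curve, so we may assume that this number is negative. Fix $\mu\in O$. We shall prove that
$$\limsup U_{\nu_{\mathbf n}}(\mu)\le U_{\nu_g}(\mu)-c_\mu\qquad\text{for some }c_\mu>0. \tag{4.1}$$
Since $U_{\nu_g}$ is finite almost everywhere, Lemma 2.1 then gives the theorem. The reason for (4.1) is that $A_{\mathbf n}-\mu I$ has at least a constant times $N/n$ singular values that are exponentially small in $n$.

*Step 1: a null vector on the half-line.* Let $P_+$ remove the negative powers of $z$. For $v$ containing only nonnegative powers of $z$, set
$$\mathcal Av=P_+\big(\tilde fP_+(fv)\big)-\mu v=P_+\big((g-\mu)v\big)-P_+\big(\tilde f\,(I-P_+)(fv)\big). \tag{4.2}$$
For $\mathbf w$ in a small complex polydisc about $\mathbf w^0$, factor $z^{2r}(g-\mu)=Q_0Q_1$. Here $Q_0$ is monic in $z$ and collects the zeros in $|z|<1$, and $Q_1$ has no zero in $|z|\le1$. Both factors are holomorphic in $\mathbf w$. Since the winding number is negative, $\deg Q_0\le2r-1$.

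Take $v=Q/Q_1$, where $Q$ is a polynomial in $z$ of degree at most $r$. Both terms on the right of (4.2) are then polynomials in $z$ of degree at most $r-1$. Thus $\mathcal Av=0$ is a system of $r$ homogeneous linear equations for the $r+1$ coefficients of $Q$, and its matrix is holomorphic in $\mathbf w$. Solving over the field of fractions and clearing denominators gives a nonzero holomorphic solution.

A nonzero holomorphic function cannot vanish on an open piece of $\mathbb T^{k-1}$. After moving $\mathbf w^0$ slightly on the torus and rescaling $v$, we may therefore assume that $v$ is holomorphic near
$$\mathcal D=\{|z|\le1\}\times\mathcal W,\qquad\mathcal W=\{\mathbf w:\max_j|w_j-w_j^0|\le\rho\},$$
for some $\rho>0$, with $\mathcal Av=0$ and $\|v(\cdot,\mathbf w)\|\ge2$ on $\mathcal W$. In this proof $\|\cdot\|$ is the Euclidean norm of the coefficients.

*Step 2: polynomial approximate null vectors.* Let $v_p$ be the Taylor polynomial of $v$ at $(0,\mathbf w^0)$, of degree at most $p$ in each variable. Cauchy's estimates give $c_1,C_1>0$ such that, for large $p$,
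$$|v-v_p|\le\mathrm e^{-c_1p}\ \text{ on }\mathcal D,\qquad|v_p|\le\mathrm e^{C_1p}\ \text{ on }\mathbb T^k .$$
The polynomial $B(\mathbf w)=\prod_j(1+w_j/w^0_j)/2$ satisfies $|B|\le1$ on $\mathbb T^{k-1}$, and $|B|\le\mathrm e^{-c_2}$ on $\mathbb T^{k-1}\setminus\mathcal W$ for some $c_2>0$. Put
$$u=B^{\lfloor n/2\rfloor}v_p,\qquad p=\big\lfloor n\min\{1/8,\ c_2/(4C_1)\}\big\rfloor .$$
The operator $\mathcal A$ is bounded uniformly in $\mathbf w\in\mathbb T^{k-1}$. Using the first estimate inside $\mathcal W$ and the second outside, we find $c_3>0$ such that, for large $n$,
$$\|\mathcal Au(\cdot,\mathbf w)\|\le\mathrm e^{-2c_3n}\qquad\text{for all }\mathbf w\in\mathbb T^{k-1}. \tag{4.3}$$

Let $0<\eta<\min\{\rho,1/8\}$ and $q=\lfloor\eta n\rfloor$. Let $h(\mathbf w)$ be any polynomial of degree at most $q$ in each variable. Then $hu$ has degree at most $3n/4$ in each variable, and the Cauchy–Schwarz inequality gives $\|hu(\cdot,\mathbf w)\|\le n^{k/2}\|hu\|$ on the torus.

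Consider the grid $w_j=w_j^0\mathrm e^{\iota i_j/n}$, $0\le i_j\le q$. It lies in $\mathcal W$, so on it $\|u(\cdot,\mathbf w)\|\ge(\cos\frac\eta2)^{kn}$ for large $n$. In each variable, the nodes numbered $i$ and $i'$ are at distance at least $|i-i'|/(2n)$. The moduli of the Lagrange basis polynomials therefore have a sum on $\mathbb T$ of at most
$$\sum_{i=0}^q\frac{(4n)^q}{i!\,(q-i)!}=\frac{(8n)^q}{q!}\le\Big(\frac{8\mathrm en}q\Big)^q .$$
Consequently,
$$\max_{\mathbb T^{k-1}}|h|\le\Big(\frac{8\mathrm en}q\Big)^{kq}\Big(\cos\frac\eta2\Big)^{-kn}n^{k/2}\,\|hu\| .$$
The exponential growth rate in $n$ of the factor in front of $\|hu\|$ is $k\eta\log(8\mathrm e/\eta)-k\log\cos\frac\eta2$. Fix $\eta$ so small that this rate is less than $c_3$. Since $\mathcal A(hu)=h\,\mathcal Au$, inequality (4.3) yields, for large $n$ and all such $h$,
$$\|\mathcal A(hu)\|\le\mathrm e^{-c_3n}\|hu\|. \tag{4.4}$$

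*Step 3: the determinant.* Identify $\mathbb C^N$ with the polynomials of degree less than $n_j$ in the $j$th variable. Then $T_{\mathbf n}[f]$ is multiplication by $f$ followed by truncation. Multiply the polynomials $hu$ by
$$\prod_{j\ge2}w_j^{2r_j+nl_j},\qquad 0\le l_j<\lfloor n_j/n\rfloor .$$
For large $n$, the only truncation that affects these translates is $P_+$, so $A_{\mathbf n}-\mu I$ acts on them as $\mathcal A$. Translates with different $(l_j)$ have disjoint supports, and so do their images. Hence (4.4) holds on a subspace of dimension
$$(q+1)^{k-1}\prod_{j\ge2}\lfloor n_j/n\rfloor\ge(\eta/2)^{k-1}N/n .$$
At least this many singular values $\sigma_i$ of $A_{\mathbf n}-\mu I$ are at most $\mathrm e^{-c_3n}$. For fixed $\epsilon>0$ and large $n$, it follows that
$$U_{\nu_{\mathbf n}}(\mu)=\frac1N\sum_i\log\sigma_i\le\frac1N\sum_i\log\max\{\sigma_i,\epsilon\}-\Big(\frac\eta2\Big)^{k-1}\Big(c_3+\frac{\log\epsilon}n\Big).$$
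The matrices $A_{\mathbf n}-\mu I$ are uniformly bounded and differ from $T_{\mathbf n}[g-\mu]$ in $o(N)$ rows. The average on the right therefore tends to the mean of $\log\max\{|g-\mu|,\epsilon\}$ over $\mathbb T^k$. Letting $\epsilon\downarrow0$ proves (4.1), with $c_\mu=c_3(\eta/2)^{k-1}$. ∎

Tensor products carry Theorem 3.7 to more levels.

**Corollary 4.2.** *Let $k\ge3$ and $f=f_1\otimes f_2$. Suppose that $f_1$ is a bivariate polynomial whose two iterated limits exist and differ, and that $f_2\neq0$ is a polynomial in the other variables with real coefficients. Then $\{Y_{\mathbf n}T_{\mathbf n}[f]\}_{\mathbf n}$ has no spectral distribution.*

*Proof.* The matrix $A_{\mathbf n}$ is the Kronecker product of the corresponding matrices for $f_1$ and $f_2$. Each moment $\int\mu^p\bar\mu^q\,d\nu_{\mathbf n}$ is therefore the product of their moments. By [5], the second factor tends to the mean of $|f_2|^{2(p+q)}$, which is positive. Convergence of $\nu_{\mathbf n}$ would imply convergence of all moments for $f_1$. By the Stone–Weierstrass theorem, the measures for $f_1$ would converge, a contradiction. ∎

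The same method shows that Hirschman's theorem fails in two levels, even for symmetric matrices.

**Proposition 4.3.** *Let $k=2$. For almost every $f$ in the subspace $\{f\in\mathcal P_{\mathbf r}:\tilde f=f\}$, the sequence $\{T_{\mathbf n}[f]\}_{\mathbf n}$ has no spectral distribution.*

*Proof.* Repeat Section 3 with $f$ in place of $g$ and $T_{\mathbf n}[f]$ in place of $A_{\mathbf n}$.

In Proposition 3.2, take $a=I$ and $s=r_1$. The identity $c(1/z)=c(z)^T$ still holds, $f_0$ belongs to the subspace, and $\sigma_j$ is replaced by $\sqrt{\sigma_j}$. Theorem 2.2 then replaces Proposition 3.3.

In Lemma 3.5, take $s=r_2$ and $\mu_0=f(1,1)$. The extreme coefficients are now nonzero linear forms, and all the auxiliary polynomials in that proof belong to the subspace. The proofs of Lemma 3.6 and Theorem 3.7 use only the formulas for the iterated limits, (G1)–(G5), and $\tilde g=g$. ∎

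**Remark 4.4.** The generic failure requires more than one level. Indeed, Proposition 3.2 with $m=1$ gives $\nu_n\to\nu_g$ for almost every univariate polynomial.

**Remark 4.5.** Section 4 of [5] raises the question of how the distribution behaves when the separable monomials of $f$ are added together. For complex coefficients, even its existence is lost. Each monomial $\hat f_{\mathbf j}\mathbf z^{\mathbf j}$ gives a sequence distributed as $\pm\hat f_{\mathbf j}$, but by Theorem 3.7 almost every bivariate sum has no distribution.

## 5. An explicit example

For the following polynomial, all ways of letting $\mathbf n\to\infty$ can be analysed. Fix a real $\varepsilon\ne0$ and set
$$\ell(t)=t-t^{-1}+\iota\varepsilon(t^2-t^{-2}),$$
$$f(z,w)=z\,\ell(z^2w)=z^3w-z^{-1}w^{-1}+\iota\varepsilon(z^5w^2-z^{-3}w^{-2}).$$
Then $g=-\ell(z^2w)^2$. Let $\nu_*$ be the image of $\kappa_\ell$ under $\xi\mapsto-\xi^2$.

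**Theorem 5.1.** *For this $f$, we have $\nu_*\ne\nu_g$. As $\mathbf n\to\infty$,*
$$\nu_{\mathbf n}-\big(\tau_{\mathbf n}\nu_g+(1-\tau_{\mathbf n})\nu_*\big)\to0,\qquad
\tau_{\mathbf n}=\begin{cases}\frac12\max\big\{0,\,1-\frac{n_1}{2n_2}\big\},&n_1\text{ even},\\[2pt]0,&n_1\text{ odd}.\end{cases}$$
*The limit points of $\nu_{\mathbf n}$ are thus the measures $\tau\nu_g+(1-\tau)\nu_*$ with $0\le\tau\le\frac12$. Along even squares the limit has $\tau=\frac14$, and along odd squares it has $\tau=0$.*

*Proof.* Group the indices $(i,j)\in[1,n_1]\times[1,n_2]$ according to the value of $u=i-2j$. The group $u$ is parametrized by the integers $j$ in
$$I_u=\Big[\max\big\{1,\lceil\tfrac{1-u}2\rceil\big\},\ \min\big\{n_2,\lfloor\tfrac{n_1-u}2\rfloor\big\}\Big].$$
The matrix $T_{\mathbf n}[f]$ maps group $u$ into group $u+1$ through the block $B_u=[\hat\ell_{j'-j}]_{j'\in I_{u+1},\,j\in I_u}$. Hence $A_{\mathbf n}$ is permutation similar to $\bigoplus_uB_u^TB_u$.

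From $I_u$ to $I_{u+1}$, each endpoint stays fixed or decreases by one. Suppose that $|I_u|\ge2$, and put $m=|I_u\cup I_{u+1}|$ and $K=T_m[\ell]=-K^T$. Then $B_u$ is obtained from $K$ by deleting the first column if the left endpoint moves, and the last row if the right endpoint moves. For $\lambda\ne0$,
$$\lambda^{|I_{u+1}|-|I_u|}\det(\lambda^2I+B_u^TB_u)=\det\begin{bmatrix}\lambda I&B_u\\-B_u^T&\lambda I\end{bmatrix}. \tag{5.1}$$
This is a principal minor of $G=\begin{bmatrix}\lambda I&K\\K&\lambda I\end{bmatrix}$.

Put $D_m=\det T_m[\lambda+\ell]$ and $D_m^\pm=\det T_m[t^{\pm1}(\lambda+\ell)]$. When $D_m\neq0$, let $R=(\lambda I+K)^{-1}$. Then
$$\det G=D_m^2,\qquad G^{-1}=\frac12\begin{bmatrix}R+R^T&R-R^T\\R-R^T&R+R^T\end{bmatrix}.$$
Cramer's rule gives
$$R_{11}=R_{mm}=\frac{D_{m-1}}{D_m},\qquad R_{1m}=(-1)^{m+1}\frac{D^+_{m-1}}{D_m},\qquad R_{m1}=(-1)^{m+1}\frac{D^-_{m-1}}{D_m}.$$
By Jacobi's complementary minor identity, (5.1) equals
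$$D_m^2,\qquad D_mD_{m-1},\qquad\text{or}\qquad D_{m-1}^2+\tfrac14\big(D^+_{m-1}-D^-_{m-1}\big)^2, \tag{5.2}$$
according as zero, one, or two endpoints move.

The curve $\ell(\mathrm e^{\iota\theta})=-2\varepsilon\sin2\theta+2\iota\sin\theta$ is a figure eight, with winding numbers $\pm1$ in its lobes and $0$ outside. Thus, for almost every $\lambda$, the four zeros of $\lambda+\ell$ are simple, none lies on $\mathbb T$, and one, two, or three of them lie outside $\mathbb T$.

By Theorem 2.2(1), $D_m^-$, $D_m$, and $D_m^+$ are linear combinations, with nonzero coefficients, of $m$th powers. The bases are $\pm\iota\varepsilon$ times the products of one, two, and three zeros, respectively. Among all these products, the product of the zeros outside $\mathbb T$ has strictly the largest modulus. By (2.1), the third expression in (5.2) has exponential growth rate
$$\frac1\pi\int_{-\pi}^\pi\log|\lambda+\ell(\mathrm e^{\iota\theta})|\,d\theta=U_{\nu_g}(-\lambda^2).$$
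For almost every $\lambda$, the first two expressions have growth rate $2V_\ell(-\lambda)=U_{\nu_*}(-\lambda^2)$. In both identities we used that the relevant measure is invariant under $\xi\mapsto-\xi$, because $\ell$ is odd in $\theta$ and $K$ is skew-symmetric.

Inside the lobes, the number of zeros outside $\mathbb T$ is not two, so $U_{\nu_*}(-\lambda^2)<U_{\nu_g}(-\lambda^2)$ almost everywhere there. Hence $\nu_*\ne\nu_g$. By Lemma 2.1, as $m\to\infty$, the measure $\nu[B_u^TB_u]$ tends to $\nu_g$ if both endpoints move, and to $\nu_*$ otherwise.

Both endpoints move exactly when $u$ and $n_1$ are even and $1\le-u/2\le n_2-n_1/2$. Each such block has size $n_1/2$, so these blocks have total size $\tau_{\mathbf n}N$. Finally, there are at most $n_1+2n_2=o(N)$ nonempty blocks. Those of size below any fixed bound are therefore negligible, and the result follows. ∎

If we regard $f$ as a function of $k\ge3$ variables, $A_{\mathbf n}$ is only tensored with an identity matrix. Thus, for every $k\ge2$, a spectral distribution can fail to exist even along the cubes $\mathbf n=(n,\dots,n)$.

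## 6. Conclusions

The reality assumption in the multilevel distribution theorem of [5, 9] cannot be removed by changing the symbol or by assuming more smoothness. In two levels, almost every complex trigonometric polynomial gives a sequence with no spectral distribution. In any number $k\ge2$ of levels, the natural symbol is generically wrong along every sequence of sizes.

Two questions remain open. For $k\ge3$, we have proved nonexistence only for the polynomials of Corollary 4.2 and Section 5, and we do not know whether it holds for almost every $f$. For $k=2$, the proof of Theorem 3.7 uses unbounded aspect ratios. It does not decide whether a generic $f$ has a limit when $n_1/n_2$ tends to a positive number. By Theorem 4.1, such a limit could not be $\pm\sqrt g$.
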